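\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Eff}{\mathcal{E}}

\begin{document}

\title{\LARGE Spectrum Sharing without Quasi-Linear Utilities:\\ Mixed Nash Implementation by Sampled Lindahl Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how $N\ge3$ strategic users can choose one of $G$ power profiles together with balanced taxes. The users maximize expected utility, and their utilities need only be strictly decreasing in the tax. We give a deterministic, one-stage, budget balanced game form with the following features. (1) A mixed Nash equilibrium always exists. (2) Each equilibrium yields a single allocation with probability one. (3) These allocations are exactly the individually rational, weakly Pareto optimal ones. Each user sends one integer and two real numbers. If utilities are continuous in the tax, one real number suffices and the allocations are Pareto optimal. For such utilities, and among game forms satisfying a Lipschitz condition, the least total number of real messages is exactly $N-1$, against exactly $(N-1)(G-1)$ for pure equilibria. The game form contains an integer game. We prove that no continuous game form with compact message spaces has features (1)--(3).
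\end{abstract}

\section{Introduction}

\subsection{Motivation and Challenges}

Users who share frequency bands interfere with one another, so the profile of their transmission powers is a public good. When powers are quantized, the number $G$ of profiles is exponential in the number of users, and preferences over profiles have no useful convexity.

Kakhbod and Teneketzis \cite{KT} proposed a game form for this problem in which each user sends only an integer and a nonnegative real number. It is budget balanced and individually rational, and it requires neither concavity nor quasi-linearity. Their main theorem says that each pure Nash equilibrium (NE) gives a Lindahl allocation, which is weakly Pareto optimal. However, their Lindahl prices are linear in the numerical label of a profile, and so an equilibrium need not exist.

To see this, label the profiles $1,2,3,\dots$, let $0$ denote no communication, and take utilities $v_i(x)-t_i$. Let $v_1(x)=1$ for $x\notin\{0,2\}$, let $v_2(2)=3$, and let all other values be zero. At a pure NE of the game in \cite{KT} with outcome $x$, user $i$ pays $xL_i$, where $\sum_iL_i=0$. He can obtain any label $\zeta$ for at most $\zeta L_i$. Thus $x$ maximizes $v_i(\zeta)-\zeta L_i$ for every $i$, and summing over $i$ gives $x=2$. But whatever $L_1$ is, user 1 strictly prefers label $1$ or label $3$. So there is no pure NE.

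The obvious repair is a separate price for every user and profile, which makes messages exponentially long. For pure equilibria of one-stage game forms this cannot be avoided \cite{NS,Segal10}. We show that short messages suffice if users randomize. Each user quotes a price for one randomly drawn profile, so the price table is carried by his mixed strategy.

The difficulty comes from the lack of quasi-linearity. Users may be risk averse or risk loving to any degree, so a random price cannot be replaced by its mean, and there is no sum of utilities to maximize. Moreover, every equilibrium must sample every profile, yet none of this randomness may reach the allocation. Under the assumptions of Section~\ref{sec:model}, our game form has an equilibrium for every utility profile. Its equilibrium outcomes are exactly the individually rational, weakly Pareto optimal allocations (Theorem~\ref{thm:main}). For utilities continuous in the tax it uses the message space of \cite{KT}.

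\subsection{Organization of the paper}

Section~\ref{sec:model} contains the model and the objective. Section~\ref{sec:mech} defines the game form, Section~\ref{sec:int} explains its parts, and Section~\ref{sec:prop} proves its properties. Section~\ref{sec:limits} gives the lower bounds. Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:con} concludes.

\section{The Model and Objective}\label{sec:model}

\subsection{The Model}

There are $N\ge3$ users, indexed modulo $N$. As in \cite{KT}, each divides a power budget among finitely many bands using finitely many power levels. Let $\Pi$ be the finite set of feasible power profiles.

The game form chooses from a set $X$ of $G\ge2$ profiles that contains a default $x^0$. One may take $X=\Pi$ and any default in $\Pi$, such as the profile in use before negotiation. One may also take $X=\Pi\cup\{0\}$ and $x^0=0$, as in \cite{KT}. No other structure of $X$ is used.

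An \emph{allocation} is a pair $a=(x,t)\in X\times\R^N$ with $\sum_it_i=0$, where $t_i$ is the tax of user $i$. His utility is $V_i(a)=V_i(x,t_i)\in\R$. The default allocation is $a^0=(x^0,0)$. We assume the following.

\noindent\textbf{(A1)}: For all $i$ and $x$, the function $V_i(x,\cdot)$ is strictly decreasing on $\R$.

\noindent\textbf{(A2)}: Users may randomize their messages independently, and user $i$ maximizes the expectation of $V_i$.

\noindent\textbf{(A3)}: The game form depends only on $N$, $X$ and $x^0$.

\noindent The next assumption is used only where it is named.

\noindent\textbf{(C)}: For all $i$ and $x$, the function $V_i(x,\cdot)$ is continuous.

Assumption (A1) is the monotonicity used in \cite{KT}. It allows income effects, jumps, and profiles that a user prefers at any tax. Assumption (A2) gives meaning to mixed strategies and puts no bound on risk attitudes. By (A3), the designer needs no information about utilities.

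From now on, a NE is a profile of mixed strategies such that each user's utility is integrable, and each unilateral deviation has a well-defined expected utility (possibly $-\infty$) that is no larger. As in \cite{KT,RR}, we view a NE as the stationary point of a prior exchange of messages. Theorem~\ref{thm:alg} describes one such exchange.

\subsection{Objective}

An allocation $a$ is \emph{individually rational} if $V_i(a)\ge V_i(a^0)$ for all $i$. It is \emph{weakly Pareto optimal} if no allocation is strictly better for all users. Let $\Eff(V)$ be the set of allocations with both properties. Under (C), weak Pareto optimality is the same as Pareto optimality, because a user who gains strictly can pay a small amount to each of the others.

We seek a game form such that, for every utility profile $V$:
\begin{itemize}
\item (\textbf{P1}) A NE exists.
\item (\textbf{P2}) Every NE has a \emph{sure outcome}, that is, one allocation occurs with probability one. This allocation lies in $\Eff(V)$.
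\item (\textbf{P3}) Every allocation in $\Eff(V)$ is the sure outcome of a NE.
\item (\textbf{P4}) The taxes sum to zero at every message profile.
\end{itemize}

\section{A Mechanism with Sampled Prices}\label{sec:mech}

Prices take values in the group $\Lambda=\Z\times\R\times\Z$, with componentwise addition and the lexicographic order. We identify $s\in\R$ with $(0,s,0)$ and write $\bar q$ for the middle coordinate of $q\in\Lambda$. The first coordinate is an infinite part and the third is an infinitesimal part.

\noindent\textbf{Message space.} User $i$ sends $m_i=(x_i,\pi_i;\,y_i,q_i,\ell_i,g_i;\,c_i,k_i)$, which consists of:
\begin{itemize}
\item a proposal $x_i\in X$ and a number $\pi_i\in\R_+$;
\item a sampled profile $y_i\in X$, a quote $q_i\in\Lambda$, a precision $\ell_i\in\{1,2,\dots\}$, and an integer $g_i$, which defines the interval $I_i=[g_i/\ell_i,(g_i+1)/\ell_i]$;
\item an action $c_i\in\{\texttt{pass},\texttt{buy},\texttt{bet}\}$ and a counter $k_i\in\{1,2,\dots\}$.
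\end{itemize}
The game form has two versions. In $\Gamma_1$ the number $\bar q_i$ must be rational, and we set $\delta=1$. All coordinates except $\pi_i$ then range over a countable set, so the message space can be identified with $\Z\times\R_+$. In $\Gamma_2$ the number $\bar q_i$ is any real, and we set $\delta=0$. A message is then one integer and two reals.

\noindent\textbf{Outcome function.} The price posted to user $i$ is
\begin{equation}\label{eq:posted}
P_i=q_{i+1}-q_{i+2}+\delta/\ell_{i+1}\in\Lambda .
\end{equation}
User $i$ \emph{makes a purchase} if $c_i=\texttt{buy}$, $y_i=y_{i+1}=y_{i+2}$ and $\bar q_i\ge P_i$. The chosen profile and the base taxes $\hat t$ are given by the first rule that applies.
\begin{enumerate}
\item If some user makes a purchase, let $i$ be the first such user in the order $1,\dots,N$. The profile is $y_i$, with $\hat t_i=\bar q_i$, $\hat t_{i+1}=-\bar q_i$, and all other base taxes zero.
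\item If $x_1=\dots=x_N$, the profile is $x_1$ and $\hat t_i=\pi_{i+1}-\pi_{i+2}$ for all $i$.
\item Otherwise the profile is $x^0$ and $\hat t=0$.
\end{enumerate}
In addition, each user $i$ pays user $i+1$ the amount
\begin{equation}\label{eq:side}
z_i=b_i+d_i\,1\{k_i\le k_{i+1}\},
\end{equation}
where
\[
b_i=1\{c_i=\texttt{bet}\}\big(1\{\ell_{i+1}>\ell_i,\ y_{i+1}=y_i\}-1\{\ell_{i+1}=\ell_i\}\big).
\]
We put $d_i=1$ if $c_i\ne\texttt{pass}$, or if fewer than $N-1$ users (counting $i$) propose $x_i$. Otherwise we put $d_i=\min\{1,\operatorname{dist}(\pi_i,I_{i-1})\}$. The second term of \eqref{eq:side} is called the \emph{fine} of user $i$. His total tax is
\begin{equation}\label{eq:tax}
t_i(m)=\hat t_i+z_i-z_{i-1}.
\end{equation}

\section{Interpretation of the Mechanism}\label{sec:int}

In equilibrium only Rule 2 is used and every $z_i$ is zero. The other parts of the game form matter because of the deviations they allow.

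Rule 1 lets a user buy a sampled profile at a price set by two other users. The posted prices sum to zero, up to a rounding margin. So if every profile is sampled at arbitrarily high precision and nobody wants to buy, the proposed allocation is weakly Pareto optimal.

The bet $b_i$ enforces this sampling. If user $i+1$ sometimes uses precision $\ell$ but never samples $y$ at a higher precision, user $i$ has a bet that he can win and cannot lose. On the other hand, a slowly decaying distribution of precisions makes every bet unattractive, even to a user who loves risk.

The intervals $I_i$ shrink as the precision grows, and this prevents user $i+1$ from randomizing $\pi_{i+1}$. The counters form an integer game, which excludes equilibria in which some $d_i$ is positive. They do not obstruct deviations, since a large counter makes the fine arbitrarily unlikely.

\section{Properties of the Mechanism}\label{sec:prop}

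We first describe weak Pareto optimality by prices in $\Lambda$ (Lemma~\ref{lem:prices}). We then determine the form of every NE (Lemmas~\ref{lem:quiet} and~\ref{lem:sample}) and deduce (P2) (Theorem~\ref{thm:sound}). The converse (P3) is Theorem~\ref{thm:complete}. Existence follows from a procedure that computes a NE (Theorem~\ref{thm:alg}). Statements apply to both versions unless one is named.

We say that $p\in\Lambda^N$ \emph{supports} an allocation $a$ at $y\in X$ if
\begin{equation}\label{eq:support}
\sum_ip_i=0,\qquad V_i(y,s)\le V_i(a)\quad\text{for all $i$ and all real }s\ge p_i .
\end{equation}
Thus $p$ is a vector of Lindahl prices for the profile $y$.

\begin{lemma}\label{lem:prices}
For each allocation $a$ and each $y\in X$, exactly one of the following holds.
\begin{enumerate}
\item[(i)] Some allocation $(y,\tau)$ is strictly better than $a$ for all users.
\item[(ii)] Some $p\in\Lambda^N$ supports $a$ at $y$.
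\end{enumerate}
Let $U_i=\{s\in\R:V_i(y,s)>V_i(a)\}$ and $w_i=\sup U_i\in[-\infty,\infty]$. The vector $\tau$ or $p$ can be computed from the numbers $w_i$ and the bits $1\{w_i\in U_i\}$. Under (C), $\tau$ can be taken rational, and $p$ can be taken with zero infinitesimal parts.
\end{lemma}

\begin{IEEEproof}
If $\sum_i\tau_i=0=\sum_ip_i$, then $\tau_i\ge p_i$ for some $i$. So (i) and (ii) exclude each other. By (A1), $U_i$ contains every real $s<w_i$.

If some $U_j$ is empty, take $p_j=(1-N,0,0)$ and $p_i=(1,0,0)$ for $i\ne j$. This vector satisfies \eqref{eq:support}. Otherwise all $w_i>-\infty$, and we put $W=\sum_iw_i$.

If $0<W\le\infty$, there is a rational $\tau$ with zero sum and $\tau_i<w_i$ for all $i$, which gives (i). If $W<0$, the prices $p_i=w_i-W/N$ give (ii).

Suppose $W=0$. If $w_i\in U_i$ for all $i$, take $\tau=w$. If $w_j\notin U_j$ for some $j$, take $p_j=(0,w_j,1-N)$ and $p_i=(0,w_i,1)$ for $i\ne j$. For real $s$, the condition $s\ge p_j$ means $s\ge w_j$, and $s\ge p_i$ means $s>w_i$. So \eqref{eq:support} holds. Under (C) every $U_i$ is open, and when $W=0$ we may simply take $p=w$.
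\end{IEEEproof}

Call a message profile \emph{quiet} if $d_i=0$ for all $i$. In a quiet profile everybody passes and $\pi_i\in I_{i-1}$ for all $i$. All proposals agree, because each is made by at least $N-1$ users and $2(N-1)>N$. So Rule 2 applies and every $z_i$ is zero. We will use the following observation repeatedly.

\noindent\textbf{(O)} \emph{If user $i$ alone changes his message in a quiet profile, then no other user makes a purchase, and $z_{i-1}$ remains zero.}

Indeed, the other users still pass. The proposal of user $i-1$ is still made by at least $N-1$ users. The interval $I_{i-2}$ is unchanged because $N\ge3$.

\begin{lemma}\label{lem:quiet}
At every NE the message profile is quiet almost surely. There is a fixed $x\in X$ that all users propose almost surely, and each $\pi_i$ lies almost surely in a fixed bounded interval.
\end{lemma}

\begin{IEEEproof}
The counters enter the outcome only through the indicators $1\{k_i\le k_{i+1}\}$. By \eqref{eq:tax}, a user who adds a constant $K>0$ to his counter never raises his own tax and does not change the chosen profile.

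Suppose $\Pr(d_i>0)>0$. If $\Pr(d_i>0,\ k_i\le k_{i+1})>0$, then for large $K$ this deviation strictly lowers the tax of user $i$ with positive probability. Otherwise $\Pr(d_i>0,\ k_i>k_{i+1})>0$, and the same holds for the deviation by user $i+1$. Both cases contradict the definition of a NE, by (A1). So the profile is quiet almost surely.

The proposals are now independent and almost surely equal, hence constant. Finally, $\pi_i$ is independent of $I_{i-1}$, which takes countably many values. Therefore
\begin{equation}\label{eq:interval}
\Pr(I_{i-1}=I)>0\quad\Longrightarrow\quad\Pr(\pi_i\in I)=1,
\end{equation}
which proves the last assertion.
\end{IEEEproof}

Lemma~\ref{lem:quiet} allows us to disregard the fine when we test a deviation.

\noindent\textbf{(F)} \emph{At a NE, no fixed message of user $i$ is a profitable deviation, even if his fine is waived.}

To see this, let him send that message with its counter replaced by $K$. By Lemma~\ref{lem:quiet} and (O), his tax lies almost surely in a bounded set that does not depend on $K$. His utility is therefore uniformly bounded, by (A1). He is fined with probability at most $\Pr(k_{i+1}\ge K)$, which tends to zero. So his expected utility converges to the one without the fine.

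\begin{lemma}\label{lem:sample}
At every NE,
\begin{equation}\label{eq:sample}
\Pr(y_j=y,\ \ell_j\ge L)>0\qquad\text{for all users $j$, all $y\in X$ and all }L\ge1 .
\end{equation}
Moreover, the NE has a sure outcome.
\end{lemma}

\begin{IEEEproof}
Suppose that $\Pr(\ell_j=\ell)>0$ and $\Pr(y_j=y,\ \ell_j>\ell)=0$. Let user $i=j-1$ propose the common profile $x$ and send $c_i=\texttt{bet}$, $y_i=y$ and $\ell_i=\ell$. By (O), Rule 2 still applies and $z_{i-1}=0$. His base tax does not depend on his own message. We have $b_i\le0$ almost surely, and $b_i=-1$ with positive probability. This contradicts (F).

Hence $\Pr(\ell_j=\ell)>0$ implies $\Pr(y_j=y,\ \ell_j=\ell')>0$ for some $\ell'>\ell$. Some precision has positive probability, so induction gives \eqref{eq:sample}.

By \eqref{eq:interval} and \eqref{eq:sample}, each $\pi_i$ lies almost surely in intervals of arbitrarily small length. So it is almost surely constant, and so is the outcome of Rule 2.
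\end{IEEEproof}

\begin{theorem}\label{thm:sound}
The sure outcome of every NE of $\Gamma_2$ lies in $\Eff(V)$. Under (C), the same holds for $\Gamma_1$.
\end{theorem}

\begin{IEEEproof}
Let $a=(x,t)$ be the sure outcome. If user $i$ passes and proposes a profile other than $x$, Rule 3 applies. Without the fine he obtains $(x^0,0)$. So (F) gives $V_i(a)\ge V_i(a^0)$.

Suppose that an allocation $(y,\tau)$ is strictly better than $a$ for all users. In $\Gamma_2$, put $s=\tau$ and $L=1$. In $\Gamma_1$, use (C) to choose rationals $s_i>\tau_i$ with $V_i(y,s_i)>V_i(a)$, and choose $L\ge N/\sum_is_i$. In both cases
\[
V_i(y,s_i)>V_i(a)\quad\text{for all }i,\qquad \sum_is_i\ge\delta N/L .
\]
By \eqref{eq:sample} and independence, there is positive probability that all users sample $y$ with precision at least $L$. On this event \eqref{eq:posted} gives
\[
\sum_iP_i=\sum_i\delta/\ell_i\le\sum_is_i ,
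\]
so $s_i\ge P_i$ for at least one $i$. Hence, for some fixed $i$, the event
\[
B=\{y_{i+1}=y_{i+2}=y,\ s_i\ge P_i\}
\]
has positive probability. This event does not depend on the message of user $i$.

Let him propose $x$ and send $c_i=\texttt{buy}$, $y_i=y$ and $q_i=s_i$. By (O), without the fine he obtains $(y,s_i)$ on $B$ and $(x,t_i)$ otherwise. This contradicts (F).
\end{IEEEproof}

\begin{theorem}\label{thm:complete}
Every $a=(x,t)\in\Eff(V)$ is the sure outcome of a NE.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:prices}, for each $y$ some vector $p(y)$ supports $a$ at $y$. Since $t$ and $p(y)$ have zero sum, we can choose $\pi_j\in\R_+$ and $\theta_j(y)\in\Lambda$ with
\[
\pi_{i+1}-\pi_{i+2}=t_i,\qquad \theta_{i+1}(y)-\theta_{i+2}(y)=p_i(y)\qquad\text{for all }i .
\]
We normalize them by $\min_j\pi_j=0$ and $\theta_1(y)=0$. By (A1) there is a least $R\ge1$ such that
\begin{equation}\label{eq:R}
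V_i(x',s-1)-V_i(x',s)\le R\,\big[V_i(x',s)-V_i(x',s+1)\big]
\end{equation}
for all $i$ and both pairs $(x',s)\in\{(x,t_i),(x^0,0)\}$. Put $\eta=1/(1+GR)$.

User $j$ sends $x_j=x$, the number $\pi_j$, $c_j=\texttt{pass}$ and $k_j=1$. He draws $y_j$ uniformly from $X$, and independently draws $\ell_j$ with $\Pr(\ell_j=\ell)=\eta(1-\eta)^{\ell-1}$. He sets $g_j=\lfloor\ell_j\pi_{j+1}\rfloor$. In $\Gamma_2$ he quotes $q_j=\theta_j(y_j)$. In $\Gamma_1$ he quotes $\theta_j(y_j)$ with its middle coordinate rounded down to a multiple of $1/\ell_j$.

Every realized profile is quiet and has outcome $a$. In both versions,
\begin{equation}\label{eq:above}
y_{i+1}=y_{i+2}=y\quad\Longrightarrow\quad P_i\ge p_i(y).
\end{equation}

Now fix any message of user $i$. By (O) we have $z_{i-1}=0$. We may drop his fine, since it can only hurt him. Unless he makes a purchase, the chosen profile and his base tax form a fixed pair $(x',s)$. This pair is $(x,t_i)$ if $x_i=x$, and $(x^0,0)$ otherwise. In both cases $V_i(x',s)\le V_i(a)$. So passing is not profitable.

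If he makes a purchase, he obtains $(y_i,\bar q_i)$, and $\bar q_i\ge p_i(y_i)$ by \eqref{eq:above}. By \eqref{eq:support}, this is no better for him than $a$. So buying is not profitable.

If he bets, he receives one unit with probability $\rho=\eta(1-\eta)^{\ell_i-1}$. He pays one unit with probability $(1-\eta)^{\ell_i}/G=R\rho$. By \eqref{eq:R}, his expected utility is at most $V_i(x',s)\le V_i(a)$.

His realized utility is bounded above uniformly over all these deviations. By Fubini's theorem, every mixed deviation has a well-defined expected utility of at most $V_i(a)$.
\end{IEEEproof}

In $\Gamma_1$, the integer sent in this equilibrium is short. Let $C\ge1$ bound all $|t_i|$ and $|\bar p_i(y)|$. Each coordinate of $m_j$ other than $\pi_j$ is a label in $X$ or is described by a bounded number of integers of size $O(N^2C\ell_j)$. The mean of $\ell_j$ is $1+GR$. By Jensen's inequality, these coordinates take
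\begin{equation}\label{eq:bits}
O\big(\log(NGRC)\big)
\end{equation}
bits in expectation. If utilities are concave in the tax, then $R=1$.

\begin{theorem}\label{thm:alg}
The set $\Eff(V)$ is nonempty. Under (C) it contains an allocation with rational taxes. Users who know only their own utilities and report truthfully can compute a NE in $G$ rounds. In each round every user broadcasts one extended real number and at most one bit.
\end{theorem}

\begin{IEEEproof}
Start with $a=a^0$ and record $p(x^0)=0$. Visit each $y\ne x^0$ once. The users broadcast the numbers and bits of Lemma~\ref{lem:prices} for $y$ and the current $a$. In case (ii), record a supporting vector as $p(y)$. In case (i), replace $a$ by $(y,\tau)$ and record $p(y)=\tau$.

When it is recorded, $p(y)$ supports the current allocation at $y$. No user's utility ever falls, so by \eqref{eq:support} it also supports every later allocation at $y$. The final allocation is therefore individually rational and supported at every profile. By Lemma~\ref{lem:prices} it lies in $\Eff(V)$. Under (C), every $\tau$ can be chosen rational.

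In a last round, each user broadcasts the least $R\ge1$ for which his own inequalities \eqref{eq:R} hold. The strategies of Theorem~\ref{thm:complete} are then determined by the broadcasts.
\end{IEEEproof}

The base taxes sum to zero under each rule, and the terms $z_i-z_{i-1}$ cancel in the sum. So (P4) holds. Together with Lemma~\ref{lem:sample} and Theorems~\ref{thm:sound}--\ref{thm:alg}, this proves our main result.

\begin{theorem}\label{thm:main}
Let $N\ge3$, and let users maximize expected utility.
\begin{enumerate}
\item[(a)] The game form $\Gamma_2$, with one integer and two reals per user, satisfies (P1)--(P4) for all utilities that are strictly decreasing in the tax.
\item[(b)] The game form $\Gamma_1$, with message space $\Z\times\R_+$ per user, satisfies (P1)--(P4) for all such utilities that are also continuous in the tax. Its equilibrium outcomes are then exactly the individually rational, Pareto optimal allocations.
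\end{enumerate}
\end{theorem}

Quantization of the powers can also be removed. Let $X$ be a compact subset of a Euclidean space with at least two points. Fix nonempty finite sets $Y_1\subseteq Y_2\subseteq\cdots\subseteq X$ whose union $Y$ is dense, with $|Y_\ell|\le\sqrt\ell$. Define $\Gamma_1$ as before, but require $y_i\in Y_{\ell_i}$. A message is now a point of $X$, an integer and a real number.

\begin{corollary}\label{cor:cont}
If the utilities satisfy (A1) and are continuous on $X\times\R$, this game form satisfies (P2)--(P4). It satisfies (P1) if, in addition, some $T\in\R$ has $V_i(x,T)<V_i(a^0)$ for all $i$ and $x$.
\end{corollary}

\begin{IEEEproof}
Lemmas~\ref{lem:prices} and~\ref{lem:quiet}, (O), (F) and (P4) are unchanged. The bet in Lemma~\ref{lem:sample} is available whenever $y\in Y_\ell$. Taking $y\in Y_1$ shows that arbitrarily large precisions have positive probability. Then \eqref{eq:sample} follows for every $y\in Y$. In Theorem~\ref{thm:sound}, continuity lets us take the dominating profile in $Y$. This proves (P2).

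In Theorem~\ref{thm:complete}, fix an integer $M\ge32R^2$. Let $\Pr(\ell_j=\ell)=\kappa(\ell+M)^{-2}$, where $\kappa$ is a normalizing constant, and draw $y_j$ uniformly from $Y_{\ell_j}$. With $n=\ell_i+M$, a bet wins with probability $\kappa n^{-2}$. It loses with probability at least
\[
\kappa\sum_{r=n+1}^{2n}r^{-5/2}\ge\kappa n^{-2}\sqrt{n/32}\ge R\kappa n^{-2}.
\]
The rest of that proof applies and gives (P3).

Under the last hypothesis, the individually rational allocations form a nonempty compact set. A maximizer of $\sum_iV_i$ on this set lies in $\Eff(V)$, so (P3) gives (P1).
\end{IEEEproof}

\section{Limits on Mechanisms}\label{sec:limits}

We return to finite $X$. All game forms in this section are deterministic, one-stage and budget balanced.

Counting real numbers requires a condition that prevents several of them from being packed into one. Call a game form \emph{regular} if it has the following three properties.
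\begin{itemize}
\item User $i$ sends $(n_i,\pi_i)\in Z_i\times S_i$, where $Z_i$ is countable and $S_i\subseteq\R^{D_i}$.
\item The chosen profile depends only on $n=(n_1,\dots,n_N)$.
\item For each $i$ and $n_{-i}$, the tax $t_i$ is Lipschitz in $\pi_{-i}$, with a constant that does not depend on the message of user $i$.
\end{itemize}
Its \emph{dimension} is $D=\sum_iD_i$. Both $\Gamma_1$ and the game form of \cite{KT} are regular of dimension $N$. We use the fact that a countable union of Lipschitz images of subsets of $\R^D$ has Hausdorff dimension at most $D$.

\begin{theorem}\label{thm:dim}
Let $N\ge3$, and consider all utility profiles satisfying (A1) and (C).
\begin{enumerate}
\item[(a)] The least dimension of a regular game form satisfying (P1)--(P4) is $N-1$. Without (P3) it is $0$.
\item[(b)] If only pure NE are counted in (P1)--(P3), the least dimension is $(N-1)(G-1)$, with or without (P3).
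\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) In $\Gamma_1$, fix $\pi_N=0$ and let the other $\pi_i$ range over $\R$. The proofs above change only in the normalization of $\pi$, so dimension $N-1$ suffices. If instead all $\pi_i$ must be rational, the dimension is $0$. Then (P2) still holds, and (P1) follows from the rational allocation of Theorem~\ref{thm:alg}.

For the lower bound, fix $n$. Each $t_i$ is Lipschitz in $\pi_{-i}$. Since $t_i=-\sum_{j\ne i}t_j$, it is also Lipschitz in $\pi_i$. So the attainable tax vectors form a set of Hausdorff dimension at most $D$. Now fix $x\ne x^0$ and any $\tau$ with zero sum. For the utilities $V_i(y,s)=\tau_i1\{y=x\}-s$ we have $(x,\tau)\in\Eff(V)$. So (P3) forces $D\ge N-1$.

(b) The lower bound adapts the argument of Nisan and Segal \cite{NS}. Let
\[
\Theta=\Big\{v\in(\R^X)^N:\ v_i(x^0)=0\text{ for all }i,\ \ \sum_iv_i(y)=0\text{ for all }y\Big\}.
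\]
This linear space has dimension $(N-1)(G-1)$. For $v\in\Theta$, take the utilities $v_i(y)-t_i$ and a pure NE $m$, with chosen profile $x$ and payoffs $u_i$. Let $T_i(y)$ be the infimum of the taxes at which user $i$ can obtain $y$ against $m_{-i}$, with $\inf\emptyset=\infty$. Then $T_i(y)\ge v_i(y)-u_i$, with equality at $y=x$.

If the inequality were strict for some $i$ and $y$, then $m$ would remain a NE after a small increase of $v_i(y)$. Its outcome would no longer be weakly Pareto optimal, since $y$ would have a larger total value than $x$. So equality always holds, and
\begin{equation}\label{eq:decode}
v_i(y)=T_i(y)-T_i(x^0).
\end{equation}
For fixed $n$, the number $T_i(y)$ is the infimum of a fixed family of uniformly Lipschitz functions of $\pi_{-i}$. It is therefore Lipschitz if it is finite at one point. By \eqref{eq:decode}, countably many Lipschitz images of subsets of $\R^D$ cover $\Theta$. Hence $D\ge(N-1)(G-1)$.

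For the upper bound, arrange users $1,\dots,N-1$ in a cycle. Each announces the prices $p_i(y)\in\Z\times\R\times\{0\}$, $y\ne x^0$, of his successor $i$ in this cycle. Put $p(x^0)=0$ and $p_N=-\sum_{i<N}p_i$. No user affects his own prices. Every user $j$ also announces a profile $x_j$ and integers $e_j,k_j$. Let $j\equiv\sum_ik_i \pmod N$, and let $\alpha$ be the infinite part of $p_j(x_j)$. If $\alpha>0$, the outcome is $a^0$. If $\alpha=0$, it is $(x_j,\bar p(x_j))$. If $\alpha<0$, it is $(x_j,\bar p(x_j))$ with a further payment of $e_j$ from user $j$ to user $j+1$. This game form is regular and has dimension $(N-1)(G-1)$.

Any user can make himself the selected user $j$. So at a pure NE the outcome is individually rational, and by (A1) it is supported by $p(y)$ at every $y$. It therefore lies in $\Eff(V)$.

Conversely, let $(x,t)\in\Eff(V)$. Use Lemma~\ref{lem:prices} to choose supporting prices with zero infinitesimal parts, taking $p(x)=t$ and $p(x^0)=0$. These choices agree when $x=x^0$, since individual rationality then forces $t=0$. Let these prices be announced, with $x_j=x$ and $e_j=0$ for all $j$. A deviator $i$ who selects another user obtains $(x,t_i)$ or $(x^0,0)$. One who selects himself cannot gain, by \eqref{eq:support} and individual rationality. So this is a pure NE. Existence follows from Theorem~\ref{thm:alg}.
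\end{IEEEproof}

The gap can also be seen in bits, without regularity. Consider quasi-linear utilities with values in $\{-1,0,1\}$. At least $2^{G-1}$ such profiles lie in $\Theta$, and by \eqref{eq:decode} they need distinct pure equilibria. So pure equilibria need $\Omega(G)$ bits in the worst case. For the same utilities, choose $x$ of largest total value and put $t_i=v_i(x)-v_i(x^0)$ for $i<N$. This gives an allocation in $\Eff(V)$ with integer taxes, $R=1$ and $C=O(N)$. By \eqref{eq:bits}, $\Gamma_1$ then has a NE in which each entire message takes $O(\log(NG))$ bits in expectation.

In \cite{KT} the outcome $0$ is assumed to be weakly worst. On that smaller domain, the lower bound in (b) holds with $|\Pi|$ in place of $G$. One gives $0$ a very low value and applies the same proof on $\Pi$.

Our message spaces are not compact. The next theorem shows that this is unavoidable for continuous game forms, where $X$ has the discrete topology. We use Glicksberg's theorem \cite{Glicksberg}: a game with finitely many players, compact metric strategy spaces and continuous payoffs has a mixed NE.

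\begin{theorem}\label{thm:compact}
Consider a game form with compact metric message spaces and a continuous outcome function.
\begin{enumerate}
\item[(a)] It violates (P2) for some quasi-linear utility profile.
\item[(b)] Suppose that it is regular. Suppose also that, for all utilities satisfying (A1) and (C), the possibly random outcome of every NE lies in $\Eff(V)$ almost surely. Then $D\ge(N-1)(G-1)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) Fix $y\in X$. Add a player who chooses $\lambda\in[-1,1]$ and receives $\lambda(\frac12-1\{x=y\})$, where $x$ is the chosen profile. Give user $i$ the utility $\lambda1\{x=y\}-t_i$. The enlarged game has a mixed NE. Payoffs are affine in $\lambda$, so we may replace the added player's strategy by its mean $\lambda$. The users then play a NE for this value of $\lambda$.

Suppose that its outcome is sure. If $x=y$, the added player's best reply is $\lambda=-1$. If $x\ne y$, it is $\lambda=1$. In both cases $x$ fails to maximize total value, so the outcome is not weakly Pareto optimal.

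(b) Fix $v\in\Theta$ and put $u_i(m)=v_i(x(m))-t_i(m)$. These functions are continuous and sum to zero. For $h=1,2,\dots$, let $\sigma^h$ be a NE for the utilities $\exp(h(v_i(x)-t_i))$. Individual rationality forces $u_i=0$ almost surely under $\sigma^h$, so each equilibrium payoff is $1$. For every message $m_i'$ and every $\varepsilon>0$, Markov's inequality gives
\[
\sigma^h\{m:\ u_i(m_i',m_{-i})>\varepsilon\}\le e^{-h\varepsilon}.
\]
Let $\sigma$ be a weak limit of a subsequence. The displayed sets are open, so they have $\sigma$-measure zero and miss the support of $\sigma$. Any $m$ in that support thus satisfies $u_i(m_i',m_{-i})\le0$ for all $i$ and $m_i'$. Taking $m_i'=m_i$ and using the zero sum gives $u_i(m)=0$. So $m$ is a pure NE for the utilities $v_i(x)-t_i$.

The lower bound in Theorem~\ref{thm:dim}(b) used only the existence of these pure NE and the weak Pareto optimality of pure NE for quasi-linear utilities. It therefore applies.
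\end{IEEEproof}

Finally, three users are needed when profiles may be worse than the default.

\begin{theorem}\label{thm:two}
For $N=2$, no game form satisfies (P1), (P2) and (P4) for all quasi-linear utilities.
\end{theorem}

\begin{IEEEproof}
Let $(\alpha_1,\alpha_2)$ denote the utilities $\alpha_i1\{x\ne x^0\}-t_i$. Take a NE $\sigma$ for $(1,-1)$ and a NE $\sigma'$ for $(-1,1)$. In both cases total utility is identically zero, so individual rationality gives each user zero.

Now consider $(\sigma_1',\sigma_2)$ under the utilities $(1,1)$. Every strategy of user 1 earns at most zero against $\sigma_2$. Every strategy of user 2 earns at most zero against $\sigma_1'$. The two realized utilities sum to $2\cdot1\{x\ne x^0\}\ge0$. Hence both users earn exactly zero, and $x=x^0$ almost surely. So $(\sigma_1',\sigma_2)$ is a NE whose outcome is not weakly Pareto optimal.
\end{IEEEproof}

\section{Related Work}\label{sec:rel}

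The model and the aim of dispensing with concavity and quasi-linearity are those of Kakhbod and Teneketzis \cite{KT}. Theorem~\ref{thm:main} keeps their budget balance, individual rationality and weak Pareto optimality. It adds existence, covers mixed equilibria, and reaches all of $\Eff(V)$, which includes their equilibrium allocations. Besides expected utility, the cost is either continuity in the tax or a second real number per user. They also ask for an algorithm that computes equilibria. Theorem~\ref{thm:alg} gives one for the present game form.

The closest work on message size is due to Nisan and Segal \cite{NS} and to Segal \cite{Segal07,Segal10}; see \cite{RR} for classical economies. These papers show that verifying efficiency requires communicating supporting prices. Segal \cite{Segal10} shows, for a large class of choice rules, that one-stage Nash implementation needs essentially as much communication as verification. He then obtains a drastic saving with multistage mechanisms. The one-stage lower bound treats an equilibrium message profile as a certificate, which is valid for pure equilibria. Theorem~\ref{thm:dim} shows that mixed equilibria give an exponential saving in one stage, with sure outcomes and arbitrary risk attitudes. Roughgarden \cite{Rough} transfers communication lower bounds to approximate mixed equilibria of auctions. Our results concern exact equilibria.

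Other mechanisms for choosing among finitely many alternatives use a number for each alternative. Examples are the multibidding mechanism for quasi-linear utilities \cite{PW} and the sequential Price \& Choose mechanism \cite{EN}, which extends beyond quasi-linearity. The general constructions for implementation in mixed equilibria \cite{Maskin,MR,CKSX} have agents report preferences or types.

Several ingredients are borrowed. Cyclic price differences come from Hurwicz \cite{Hurwicz} and Walker \cite{Walker}. Nonlinear Lindahl prices go back to Mas-Colell \cite{MC}, and lexicographic prices appear in general equilibrium theory \cite{Florig}. Integer games are a standard device \cite{Maskin}, and Jackson \cite{Jackson} explains the objections to them. Encoding a long vector in a mixed strategy, with a side game that forces all coordinates to be played, is familiar from complexity theory \cite{DGP}. The procedure of Theorem~\ref{thm:alg} is a discrete relative of the planning procedure in \cite{DV}. Theorem~\ref{thm:two} uses the usual two-agent crossing argument \cite{MooreR}.

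\section{Conclusion}\label{sec:con}

With three or more expected-utility maximizers, the individually rational, weakly Pareto optimal allocations can be implemented with one integer and two real numbers per user. Strict monotonicity in the tax is the only condition on utilities. With continuity in the tax, one real number per user is enough.

The saving concerns the messages sent in a play of the game. Finding an equilibrium still takes $G$ rounds in Theorem~\ref{thm:alg}, and that procedure assumes truthful reports. The gain from exposing an inefficient allocation can also be very small, so we make no claim about approximate equilibria. We leave open whether a compact, continuous game form of small dimension, with possibly random outcomes, exists for risk-averse users with income effects.

\end{document}
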